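# THE MEMORY OF THE EXTREMUM MULTIFUNCTION OF A MULTI-OBJECTIVE CONVEX DISCRETE OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which disturbances force the Pareto front of a multi-objective convex discrete optimal control problem to forget its past. The state equations are linear, and the disturbances are additive and do not enter the costs. States and costs are uniformly bounded, and feasibility holds with a uniform margin. No smoothness or strict convexity is assumed. To a compact set $S\subset\mathbb R^n$ we attach an integer $\kappa(S)$, its convex codimension. Suppose that the disturbances in a long time window are independent and identically distributed with support $S$. We prove that, with high probability and for all weights at once, the weighted optimal value couples the two sides of the window through at most $\kappa(S)$ real variables, up to an arbitrarily small error. For every $S$, some problem needs $\kappa(S)$ variables. Thus all problems in the class lose their memory if and only if $\kappa(S)=0$. In that case we also obtain an infinite-horizon limit theorem for the multipliers that describe the generalized Clarke epiderivative.

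*2020 Mathematics Subject Classification.* Primary: 49K40, 90C29; Secondary: 49J53, 93C55, 22A15.

*Key words and phrases.* Multi-objective discrete optimal control, extremum multifunction, decay of sensitivity, random disturbance, compact semigroup.

## 1. Introduction

Sensitivity analysis of a multi-objective problem asks how its set of efficient values, the extremum multifunction, responds to a parameter. For convex problems, the basic derivative formulas are due to Tanino [21] and Shi [18]. Chuong and Yao [6] worked with the generalized Clarke epiderivative of Chen [4]. Recent second-order results can be found in [3].

In discrete optimal control, the parameter is a sequence of disturbances $w_0,\dots,w_{N-1}$. Chieu and Yao [5] and An and Toan [2] treated a single objective, and Toan [22] computed the generalized Clarke epiderivative for several objectives. These formulas concern a fixed horizon and involve the whole optimal process. They do not tell us whether the response to a disturbance depends on disturbances far away in time.

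For one objective, exponential decay of this dependence is known under uniform second-order and regularity conditions [13, 15, 19]. Shin and Zavala [20] treat linear programs through the sensitivity of their basic solutions. Nondegeneracy cannot be expected along a whole Pareto front, since a weight normal to a flat piece of the front gives a scalar problem with many solutions.

Randomness is another source of forgetting. Iturriaga and Khanin [10] proved it for kicked mechanical systems on a torus, under sufficient conditions on the support of the random potential. An exponential rate was obtained in [11] under stronger assumptions. For spin systems, a random field removes the influence of the boundary on spatial averages [1, 7]. However, we know of no necessary and sufficient condition on the disturbance for convex control problems, even with one objective.

In this paper we give such a condition, and we determine how much memory can survive when it fails. We consider problems with uniformly bounded states and costs and a uniform feasibility margin, in which an additive disturbance enters only the state equation. If the disturbances are i.i.d. with compact support $S\subset\mathbb R^n$, the largest possible dimension of the surviving memory is an integer $\kappa(S)$, defined in Subsection 2.3 (Theorem 4.2). It depends only on the support, so no density is needed. In particular:

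- All these problems forget if $S$ has Hausdorff dimension greater than $n-1$.
- For a scalar state, they all forget if and only if $S$ is infinite.
- If $S=TW_0$, where $T$ is linear and the compact set $W_0$ has interior points, the largest possible memory has dimension $n-\operatorname{rank}T$. If $S$ is finite, it has dimension $n$.
- If $S$ is a smooth submanifold, they all forget if and only if $S$ has no continuous unit normal field. Noise on a Möbius band in $\mathbb R^3$ therefore always erases the memory, while noise on a sphere need not.

The proof uses compactness and gives no rate at which the error tends to zero.

We regard the stages of the problem as elements of a compact semigroup. Long products in compact semigroups were studied by Rosenblatt [17], and memory loss for finite max-plus matrices by Mairesse [14]. We also borrow the Aubry set of weak KAM theory [8] and the view of tropical matrix groups as automorphism groups [12]. The new step is that convexity turns an idempotent into a norm, possibly asymmetric, and the invertible elements around it into linear maps. This forces a geometric structure on $S$.

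Section 2 states the control problem and introduces the convex codimension. Section 3 proves the abstract results for a parametric convex program with a chain structure. Section 4 contains the main theorem, its consequences for the epiderivative, and an example.

## 2. Problem formulation and auxiliary results

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\mathbf e_j$ for the coordinate vectors, and $\|\cdot\|$ for the supremum norm of a function. The support function of a set $\Gamma$ is $\sigma_\Gamma$. A convex body is a compact convex set with nonempty interior.

**2.1. Control problem.** Given $w=(w_0,\dots,w_{N-1})\in(\mathbb R^n)^N$, we minimize, with respect to $\mathbb R^s_+$, the vector $f=(f^1,\dots,f^s)$ with components

$$f^i(x,u)=\sum_{k=0}^{N-1}h^i_k(x_k,u_k)+h^i_N(x_N), \tag{1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+w_k\quad(0\le k<N), \tag{2}$$

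$$z_k:=(x_k,u_k)\in Z_k\quad(0\le k<N),\qquad z_N:=x_N\in Z_N. \tag{3}$$

Here:

- $x_k\in\mathbb R^n$, the controls are finite-dimensional, and $A_k,B_k$ are linear;
- each $Z_k$ is nonempty, compact and convex, so (3) can express control, state and endpoint constraints;
- each $h^i_k$ is convex and continuous on $Z_k$.

We put $\hat x_k=A_kx_k+B_ku_k$ and $\hat x_N=0$. Our $w_k$ is the term $T_kw_k$ of [22].

Unlike [22], we do not let the costs depend on $w$, because such costs can cancel the disturbance. For instance, if $x_{k+1}=x_k+u_k+w_k$ and the cost is $|u_k+w_k|$, one can take $u_k+w_k$ as a new control.

**2.2. Reduction to scalar parametric programs.** Let $F(w)$ be the set of values of $f$ on processes satisfying (2) and (3). The extremum multifunction is $\mathcal F(w)=\operatorname{Min}_{\mathbb R^s_+}F(w)$, the set of efficient points of $F(w)$. For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^s$, put

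$$V(w,\lambda)=\inf\{\langle\lambda,y\rangle:y\in F(w)\}.$$

This function is convex in $w$, and $\partial V$ denotes its subdifferential in $w$. By compactness and convexity,

$$E(w):=\mathcal F(w)+\mathbb R^s_+=F(w)+\mathbb R^s_+=\{y:\langle\lambda,y\rangle\ge V(w,\lambda)\ \ \forall\lambda\in\Delta\}. \tag{4}$$

The generalized Clarke epiderivative $D^C\mathcal F(\bar w,\bar y)(v)$ consists of the efficient points among those $y$ for which $(v,y)$ is tangent to the convex set $\operatorname{gph}E$ at $(\bar w,\bar y)$. Let $\bar w\in\operatorname{int}\operatorname{dom}F$ and $\bar y\in\mathcal F(\bar w)$. The nonzero normals to $\operatorname{gph}E$ at this point are the positive multiples of the pairs $(p,-\lambda)$ with

$$\lambda\in\Delta,\qquad\langle\lambda,\bar y\rangle=V(\bar w,\lambda),\qquad p\in\partial V(\bar w,\lambda).$$

Polarity gives the standard description

$$D^C\mathcal F(\bar w,\bar y)(v)=\operatorname{Min}_{\mathbb R^s_+}\Big\{y:\ \langle\lambda,y\rangle\ge\sum_k\langle p_k,v_k\rangle\ \text{ for all such }(p,\lambda)\Big\}. \tag{5}$$

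**2.3. Convex kernels and the convex codimension.** Let $X,X',X''$ be nonempty compact convex sets in finite-dimensional spaces. A *kernel* from $X$ to $X'$ is a continuous convex function on $X\times X'$. Kernels are multiplied as in dynamic programming (compare [16, §38]):

$$(KK')(x,x'')=\min_{x'\in X'}\big[K(x,x')+K'(x',x'')\big].$$

The product is again a kernel. Multiplication is associative and nonexpansive in each factor for $\|\cdot\|$. We write $K\preceq K'$ if $K=\phi K'\psi$ for some kernels $\phi,\psi$.

**Definition 2.1.** For a kernel $K$ from $X$ to $X'$ and an integer $r\ge0$, put

$$d_r(K)=\inf\|K-\phi\psi\|.$$

The infimum is over all nonempty compact convex $\Xi\subset\mathbb R^r$, all kernels $\phi$ from $X$ to $\Xi$, and all kernels $\psi$ from $\Xi$ to $X'$.

Thus $d_r(K)$ is small when the two arguments of $K$ interact, up to a small error, through $r$ real variables. In particular, $d_0$ measures the distance from sums $\phi(x)+\psi(x')$. The functional $d_r$ is 1-Lipschitz, ignores additive constants, is nonincreasing in $r$, and satisfies

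$$d_r(KK')\le\min\{d_r(K),d_r(K')\}. \tag{6}$$

**Definition 2.2.** Let $S\subset\mathbb R^n$ be nonempty and compact. An *$r$-frame* on $S$ consists of convex functions $\varphi_0,\dots,\varphi_r:\mathbb R^n\to\mathbb R$ and bounded maps $v_1,\dots,v_r:S\to\mathbb R^n$ with two properties. For $w\in S$, all the functions are affine on each segment $[w-v_j(w),w+v_j(w)]$, and

$$(\varphi_i-\varphi_0)(w\pm v_j(w))=\pm\delta_{ij}\qquad(1\le i,j\le r). \tag{7}$$

The *convex codimension* $\kappa(S)$ is the largest $r\ge0$ for which an $r$-frame exists.

For a frame and $w\in S$ we have

$$\varphi_i(w)=\varphi_0(w),\qquad\langle q_i-q_0,v_j(w)\rangle=\delta_{ij}\quad\text{for all choices of }q_l\in\partial\varphi_l(w). \tag{8}$$

So the $v_j(w)$ are linearly independent, and $\kappa(S)\le n$.

**Proposition 2.3.**

(i) *If $\kappa(S)\ge r$, then near each of its points $S$ lies in a Lipschitz graph over a subspace of dimension $n-r$. In particular, $\dim_HS\le n-\kappa(S)$.*

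(ii) *If $S$ lies in the graph of a map $g:\mathbb R^{n-r}\to\mathbb R^r$ whose components are differences of convex functions, then $\kappa(S)\ge r$. Moreover, $\kappa(TW_0)=n-\operatorname{rank}T$ if $T$ is linear and $W_0$ is compact with nonempty interior.*

(iii) *$\kappa(S)=n$ if and only if $S$ is finite.*

(iv) *A compact $C^\infty$ submanifold $S$, with or without boundary, has $\kappa(S)\ge1$ if and only if it has a continuous unit normal field.*

*Proof.* (i) Call $u$ a secant direction at $w\in S$ if it is a limit of $(w'_m-w_m)/|w'_m-w_m|$, where $w_m\ne w'_m$ tend to $w$ in $S$. Apply the mean value theorem to each $\varphi_i$ on $[w_m,w_m']$ and pass to a subsequence. Since $\varphi_i=\varphi_0$ on $S$, we obtain $q_l\in\partial\varphi_l(w)$ such that

$$\langle q_i-q_0,u\rangle=0\qquad(1\le i\le r). \tag{9}$$

By (8), no secant direction lies in the span of the $v_j(w)$. The orthogonal projection along this span is therefore bi-Lipschitz on a neighborhood of $w$ in $S$.

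(ii) Write $w=(w',w'')$ and $g_i=g_i^+-g_i^-$ with $g_i^\pm$ convex. Take

$$\varphi_0=\sum_ig_i^+(w'),\qquad\varphi_i=\varphi_0+w_i''-g_i(w'),\qquad v_j=(0,\mathbf e_j).$$

The formula for $TW_0$ follows from the case $g=0$, in suitable coordinates, and from (i).

(iii), (iv) Suppose there are linear isometries $O_w:\mathbb R^r\to\mathbb R^n$ and a constant $c$ such that, for $w,w'\in S$ and $t\in\mathbb R^r$,

$$|O_w^{T}(w'-w)|\le c|w'-w|^2,\qquad|(O_w^TO_{w'}-I)t|\le c|w'-w|^2|t|.$$

For a finite set this holds with $r=n$ and $O_w=I$. For a manifold with a continuous unit normal field it holds with $r=1$: approximate the field by a smooth unit normal field $\mathbf n$, and use $1-\langle\mathbf n,\mathbf n'\rangle=\frac12|\mathbf n-\mathbf n'|^2$.

For $\theta\in\mathbb R^r$ consider the following variant of Asplund's function:

$$\varphi^\theta(x)=\sup_{w\in S}\big\{|x|^2-|x-w|^2+2\langle O_w\theta,x-w\rangle\big\}.$$

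It is a supremum of affine functions and is finite. At $x=w'+O_{w'}t$, the term with index $w$ minus the term with index $w'$ equals

$$-|w'-w|^2+2\langle O_w\theta-O_{w'}t,w'-w\rangle+2\langle\theta,(O_w^TO_{w'}-I)t\rangle.$$

This is nonpositive if $|\theta|,|t|\le\alpha$ and $\alpha>0$ is small. For such $\theta$ and $t$,

$$\varphi^\theta(w'+O_{w'}t)=|w'|^2+2\langle w',O_{w'}t\rangle+2\langle\theta,t\rangle.$$

So $\varphi_0=\varphi^0/(2\alpha^2)$, $\varphi_i=\varphi^{\alpha\mathbf e_i}/(2\alpha^2)$ and $v_j(w)=\alpha O_w\mathbf e_j$ form an $r$-frame.

Conversely, $\kappa(S)=n$ makes $S$ discrete by (i), hence finite. Finally, let a manifold $S$ carry a 1-frame, and consider the convex cones

$$\mathcal C(w)=\{v:\langle q_1-q_0,v\rangle>0\ \text{ for all }q_0\in\partial\varphi_0(w),\ q_1\in\partial\varphi_1(w)\}.$$

By (8) and upper semicontinuity of the subdifferential, $v_1(w)\in\mathcal C(w')$ for $w'$ near $w$. A partition of unity gives a continuous selection of $\mathcal C$ on $S$. By (9), $\mathcal C(w)$ contains no tangent vector. Hence the normal component of the selection never vanishes. $\square$

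## 3. Memory in a parametric convex programming problem

Fix $R,\Lambda>0$ and a nonempty compact set $S\subset\mathbb R^n$, and put $X=R\mathbb B$. Let $\mathcal K$ be the set of kernels from $X$ to $X$ that are $\Lambda$-Lipschitz in each variable, taken modulo additive constants. With the metric $\min_c\|K-K'-c\|$, it is a compact semigroup by the Arzelà–Ascoli theorem. It contains the kernels

$$\tau_w(x,x')=\Lambda|x'-x-w|\qquad(w\in\mathbb R^n),$$

and $\tau_0$ is its identity.

For $K_0,\dots,K_L\in\mathcal K$ and a *word* $\omega\in S^L$, put

$$K[\omega]=K_0\tau_{\omega_1}K_1\cdots\tau_{\omega_L}K_L.$$

This is the value function of a convex program with a chain structure, whose parameters are $\omega$ and the two endpoints.

Choose a dense sequence $(K^{(i)})_{i\ge1}$ in $\mathcal K$ and define

$$\nu(K)=\sum_{i\ge1}2^{-i}\operatorname{dist}\big(K^{(i)},\mathcal KK\mathcal K\big).$$

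The function $\nu$ is continuous, because multiplication is nonexpansive. Each set $\mathcal KK\mathcal K$ is compact, so it is determined by its distances from the $K^{(i)}$. Therefore

$$K'\in\mathcal KK\mathcal K\ \Longrightarrow\ \nu(K')\ge\nu(K),\quad\text{with equality only if }K\in\mathcal KK'\mathcal K. \tag{10}$$

The first lemma is the classical stability property of compact semigroups [9].

**Lemma 3.1.** *Let $P,U\in\mathcal K$. If $P\in\mathcal KPU\mathcal K$, then $P\in PU\mathcal K$. If $P\in\mathcal KUP\mathcal K$, then $P\in\mathcal KUP$.*

*Proof.* In the first case, write $P=HPY$ with $Y\in U\mathcal K$. Then $P=H^kPY^k$ for all $k$. Choose $k_1<k_2<\cdots$ with $H^{k_j}\to\bar H$ and $Y^{k_j}\to\bar Y$, and let $Y'$ be a cluster point of $Y^{k_{j+1}-k_j}$. Then $Y'\in U\mathcal K$, $\bar YY'=\bar Y$ and $P=\bar HP\bar Y$. Hence $PY'=P$. The second case is symmetric. $\square$

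Let $\Xi,\Gamma\subset\mathbb R^q$ be convex bodies, where $\Xi$ has barycenter $0$ and $0\in\operatorname{int}\Gamma$. We allow $q=0$. We call

$$\Sigma(\xi,\eta)=\sigma_\Gamma(\eta-\xi)\qquad(\xi,\eta\in\Xi)$$

a *storage kernel of dimension $q$*. It describes a stock in $\Xi$ that is kept at no cost and changed at a proportional cost. Note that $\Sigma(\xi,\eta)>0$ for $\xi\ne\eta$.

**Lemma 3.2.** *Every idempotent of $\mathcal K$ has a representative $e$ with $ee=e$. There are a storage kernel $\Sigma$ on some $\Xi$, and kernels $\rho$ from $X$ to $\Xi$ and $\iota$ from $\Xi$ to $X$, such that*

$$\rho\iota=e,\qquad\iota\rho=\Sigma,\qquad\iota e=\iota,\qquad e\rho=\rho. \tag{11}$$

*Proof.* If $ee=e+c$, replace $e$ by $e-c$. Then $e$ satisfies the triangle inequality, so $e(x,x)\ge0$. The set $\mathcal A=\{a\in X:e(a,a)=0\}$ is thus compact and convex.

We first show that $\mathcal A\ne\emptyset$ and

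$$e(x,x')=\min_{a\in\mathcal A}\,[e(x,a)+e(a,x')]. \tag{12}$$

Take intermediate points $a_1,\dots,a_k$ attaining $e^{k+1}(x,x')=e(x,x')$. For $i<j$, the triangle inequality gives

$$e(x,x')\ge e(x,a_i)+e(a_i,a_j)+e(a_j,x').$$

As $k\to\infty$, we can choose $i<j$ with $|a_i-a_j|\to0$. A cluster point $a$ satisfies

$$e(x,x')\ge e(x,a)+e(a,a)+e(a,x')\ge e(x,x')+e(a,a).$$

Hence $a\in\mathcal A$, and (12) follows.

Let $Y$ be the linear space parallel to the affine hull of $\mathcal A$, and put

$$\Gamma'=\{p\in Y:\ e(a,b)\ge\langle p,b-a\rangle\ \text{ for all }a,b\in\mathcal A\}.$$

Let $a$ be a relative interior point of $\mathcal A$. Since $e$ vanishes on the diagonal of $\mathcal A\times\mathcal A$, each subgradient $(p',p)\in Y\times Y$ of $e|_{\mathcal A\times\mathcal A}$ at $(a,a)$ has $p'=-p$. So these subgradients are exactly the pairs $(-p,p)$ with $p\in\Gamma'$. It follows that $\Gamma'$ is nonempty, compact and convex, and that

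$$\lim_{t\downarrow0}e(a,a+tv)/t=\sigma_{\Gamma'}(v)\qquad(v\in Y).$$

For relative interior points $a,b$, the triangle inequality now bounds the right derivative of $t\mapsto e(a,a+t(b-a))$ on $[0,1)$ by $\sigma_{\Gamma'}(b-a)$. Thus $e(a,b)\le\sigma_{\Gamma'}(b-a)$. The opposite inequality holds by the definition of $\Gamma'$. By continuity, equality holds on all of $\mathcal A\times\mathcal A$.

Choose $p_*$ in the relative interior of $\Gamma'$, put $\Gamma=\Gamma'-p_*$, and identify $\operatorname{span}\Gamma\subset Y$ with $\mathbb R^q$. Let $\pi$ be the orthogonal projection onto $\mathbb R^q$, translated so that the convex body $\Xi=\pi(\mathcal A)$ has barycenter $0$. Then

$$e(a,b)=\langle p_*,b-a\rangle+\sigma_\Gamma(\pi b-\pi a)\qquad(a,b\in\mathcal A). \tag{13}$$

For $a\in\mathcal A$ and $x\in X$, define

$$\iota(\pi a,x)=e(a,x)+\langle p_*,a\rangle,\qquad\rho(x,\pi a)=e(x,a)-\langle p_*,a\rangle.$$

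By (13) and the triangle inequality, the right sides depend on $a$ only through $\pi a$, and are Lipschitz in $\pi a$. Both functions are convex because $\pi$ is affine. Now (11) follows from (12), (13) and $ee=e$. $\square$

**Lemma 3.3.** *With the notation of Lemma 3.2, let $g,h\in\mathcal K$ satisfy $eg=ge=g$ and $gh=hg=e$ in $\mathcal K$. For any representative of $g$, there are an affine function $l$ and an invertible linear map $\gamma$ with $\gamma\Xi=\Xi$ such that*

$$(\iota g\rho)(\xi,\eta)=l(\eta)+\sigma_\Gamma(\gamma\eta-\xi)\qquad(\xi,\eta\in\Xi).$$

*Proof.* Put $\hat g=\iota g\rho$ and $\hat h=\iota h\rho$. By (11), $\Sigma\hat g=\hat g\Sigma=\hat g$, and both $\hat g\hat h$ and $\hat h\hat g$ differ from $\Sigma$ by constants. Add a constant to $\hat h$ so that $\hat g\hat h=\Sigma$. Computing $\hat g\hat h\hat g$ in two ways shows that $\hat h\hat g=\Sigma$ as well.

The convex function $\hat g(\xi,\eta)+\hat h(\eta,\xi)$ therefore has minimum $0$ in $\eta$ for each $\xi$, and in $\xi$ for each $\eta$. Its zero set $\mathcal Z$ is convex and projects onto both copies of $\Xi$. For $(\xi,\eta)\in\mathcal Z$ and $\xi'\in\Xi$,

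$$\Sigma(\xi',\xi)\le\hat g(\xi',\eta)+\hat h(\eta,\xi)=\hat g(\xi',\eta)-\hat g(\xi,\eta)\le\Sigma(\xi',\xi). \tag{14}$$

So $\xi$ is the unique minimizer of $\hat g(\cdot,\eta)$. In the same way, $\eta$ is the unique minimizer of $\hat g(\xi,\cdot)$.

Thus $\mathcal Z$ is the graph of a bijection $\xi=\gamma\eta$ of $\Xi$. This bijection is affine because $\mathcal Z$ is convex. It fixes the barycenter of $\Xi$, so it is linear. The function $l(\eta)=\hat g(\gamma\eta,\eta)=-\hat h(\eta,\gamma\eta)$ is both convex and concave. Equality in (14) is the required formula. $\square$

The next result links the semigroup to the geometry of $S$.

**Proposition 3.4.** *Let $P,Q\in\mathcal K$ satisfy*

$$\nu(P\tau_wQ)\le\min\{\nu(P),\nu(Q)\}\qquad\text{for all }w\in S.$$

*Then there is a storage kernel $\Sigma$ of dimension $q\le\kappa(S)$ with $Q\preceq\Sigma\preceq Q$.*

*Proof.* We first construct an idempotent. Put $G_w=P\tau_wQ$. By (10) and Lemma 3.1, for each $w\in S$ there are $Y_w,H_w\in\mathcal K$ with

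$$P=G_wY_w,\qquad Q=H_wG_w.$$

Fix $o\in S$, and put $G=G_o$ and $U=Y_o\tau_oH_o$. Substituting for $P$ and $Q$ gives $G_w=GY_o\tau_wH_oG$. In particular $G=GUG$, and hence

$$GUG_w=G_w=G_wUG.$$

So $e=GU$ is idempotent, and $g_w=G_wU$ satisfies $eg_w=g_we=g_w$. The elements $h'=GY_w\tau_oQU$ and $h''=P\tau_oH_w$ satisfy

$$g_wh'=e=h''g_w.$$

Then $h:=eh'=h''g_wh'=h''e$ satisfies $g_wh=hg_w=e$.

Apply Lemma 3.2 to $e$. We have $Q=H_oeG$, $e=\rho\Sigma\iota$, $\Sigma=\iota e\rho$ and $e=P\tau_oQU$, up to constants that can be absorbed into the factors. Thus $Q\preceq\Sigma\preceq Q$.

It remains to construct a $q$-frame on $S$ when $q\ge1$. Fix representatives $\hat P=\iota P$ and $\hat Q=QU\rho$. For $\xi,\eta\in\Xi$ and all $w\in\mathbb R^n$, put

$$J(\xi,w,\eta)=\min_{x,x'\in X}\big[\hat P(\xi,x)+\tau_w(x,x')+\hat Q(x',\eta)\big]. \tag{15}$$

This function is finite and jointly convex. By Lemma 3.3, for $w\in S$,

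$$J(\xi,w,\eta)=l_w(\eta)+\sigma_\Gamma(\gamma_w\eta-\xi). \tag{16}$$

For $\theta\in\Gamma$, define a convex function on $\mathbb R^n$ by

$$\varphi^\theta(w)=\min_{\xi\in\Xi}\,[\langle\theta,\xi\rangle+J(\xi,w,0)].$$

Since $\langle\theta,\xi\rangle+\sigma_\Gamma(-\xi)\ge0$, with equality at $\xi=0$, we have $\varphi^\theta(w)=l_w(0)$ for $w\in S$.

Fix $w\in S$ and $t$ with $\pm t\in\Xi$. Let $(x_\pm,x'_\pm)$ attain the minimum in (15) for $(\xi,\eta)=\pm(t,\gamma_w^{-1}t)$, and let $(x,x')$ be the midpoint of these two pairs. By convexity and (16),

$$l_w(0)\le\hat P(0,x)+\tau_w(x,x')+\hat Q(x',0)\le\tfrac12\big[l_w(\gamma_w^{-1}t)+l_w(-\gamma_w^{-1}t)\big]=l_w(0).$$

So the convexity inequality for each of the three terms is an equality. In particular, $\hat P(\pm t,x_\pm)=\hat P(0,x)\pm b$ for some $b\in\mathbb R$.

Put $v=x-x_+=x_--x$. Then $|v|\le R$ and $\tau_{w\pm v}(x_\pm,x')=\tau_w(x,x')$. Using $\xi=\pm t$ and the pair $(x_\pm,x')$ in the definition of $\varphi^\theta(w\pm v)$, we get

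$$\varphi^\theta(w\pm v)\le l_w(0)\pm\big(b+\langle\theta,t\rangle\big).$$

The two right sides have mean $\varphi^\theta(w)$. By convexity, both inequalities are equalities, and $\varphi^\theta$ is affine on $[w-v,w+v]$. Neither $v$ nor $b$ depends on $\theta$.

Choose $\alpha>0$ such that $\Xi$ and $\Gamma$ contain the ball of radius $\alpha$ about $0$. Let $v_j(w)$ be the vector $v$ obtained for $t=\alpha\mathbf e_j$, and put $\varphi_0=\varphi^0/\alpha^2$ and $\varphi_i=\varphi^{\alpha\mathbf e_i}/\alpha^2$. These satisfy (7), so $q\le\kappa(S)$. $\square$

We come to the main result of this section.

**Theorem 3.5.** *For every $\varepsilon>0$ there is $L\ge1$, depending only on $\varepsilon,S,R,\Lambda$, with the following property. For all $K_0,\dots,K_L\in\mathcal K$ there is a word $\omega\in S^L$ such that*

$$d_{\kappa(S)}(K[\omega])<\varepsilon.$$

*Proof.* Write $\kappa=\kappa(S)$. Let $\mathcal B_L$ be the set of tuples $(K_0,\dots,K_L)$ with $d_\kappa(K[\omega])\ge\varepsilon$ for all $\omega\in S^L$. Suppose that every $\mathcal B_L$ is nonempty. By (6), any $L+1$ consecutive entries of a member of $\mathcal B_{L'}$, $L'\ge L$, form a member of $\mathcal B_L$. Hence, by (10), the bounded sequence

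$$b_L=\inf_{\mathcal B_L}\ \max_{\omega\in S^L}\nu(K[\omega])$$

is nondecreasing. Let $b$ be its limit.

Choose a member of $\mathcal B_{2L+1}$ for which the maximum is at most $b+1/L$. Its two halves belong to $\mathcal B_L$. Taking a maximizing word on each half, we obtain products $P_L,Q_L$ with

$$\nu(P_L),\ \nu(Q_L)\ge b_L,\qquad d_\kappa(Q_L)\ge\varepsilon,\qquad\nu(P_L\tau_wQ_L)\le b+1/L\quad(w\in S).$$

A cluster point $(P,Q)$ of $(P_L,Q_L)$ satisfies the hypothesis of Proposition 3.4, and $d_\kappa(Q)\ge\varepsilon$. But that proposition factors $Q$ through a convex set of dimension at most $\kappa$, so $d_\kappa(Q)=0$. This is a contradiction. $\square$

When all stages are equal, the surviving memory of each individual program is exactly a storage kernel.

**Theorem 3.6.** *Let $K_0=K_1=\dots=K\in\mathcal K$. There is a storage kernel $\Sigma$ of dimension at most $\kappa(S)$ such that $\Sigma\preceq K[\omega]$ for every word $\omega$ in $S$. Moreover, if $w_1,w_2,\dots$ are i.i.d. with support $S$, then almost surely*

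$$\inf_{K'\preceq\Sigma}\big\|K[w_1,\dots,w_L]-K'\big\|\to0\qquad(L\to\infty).$$

*Proof.* Let $\mathcal G$ be the closed subsemigroup generated by the elements $K\tau_w$, $w\in S$. Let $Q$ maximize $\nu$ on $\mathcal G$, and put $P=QK$. Since $P\tau_wQ\in\mathcal G$, we have $\nu(P\tau_wQ)\le\nu(Q)\le\nu(P)$. Proposition 3.4 gives $\Sigma$ with $Q\preceq\Sigma\preceq Q$.

For any word $\omega$ and any $w\in S$, the element $QK[\omega]\tau_w$ lies in $\mathcal G$. By maximality and (10), $Q\preceq K[\omega]$. This proves the first assertion.

Given $\varepsilon>0$, some finite product of generators is within $\varepsilon$ of $Q$. Almost surely, some block of consecutive $w_k$ is so close to its word that the corresponding product is within $2\varepsilon$ of $Q$. Every longer product containing this block is within $2\varepsilon$ of a kernel $K'\preceq Q$. $\square$

**Example 3.7.** Let $S\subset\mathbb R^2$ be the union of $[-1,1]\times\{0\}$ and $\{0\}\times[-1,1]$. No neighborhood of the origin in $S$ embeds in a line, so $\kappa(S)=0$ by Proposition 2.3(i). A smooth Möbius band in $\mathbb R^3$ has $\kappa=0$ by part (iv), while a smooth sphere or torus has $\kappa=1$. Thus the dimension of $S$ does not determine $\kappa(S)$.

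## 4. Memory of the extremum multifunction in a multi-objective discrete optimal control problem

We return to (1)–(3). Fix constants $R,M,\delta>0$ and a nonempty compact convex set $W\subset\mathbb R^n$, and assume the following.

**(A1)** On each $Z_k$ we have $|x_k|\le R$, $|\hat x_k|\le R$ and $|h^i_k|\le M$ for all $i$.

**(A2)** The constraints (2) and (3) are consistent for every $w\in(W+\delta\mathbb B)^N$.

Assumption (A2) is a horizon-independent form of the usual condition $w\in\operatorname{int}\operatorname{dom}F$. Problems without state constraints are covered whenever their trajectories and costs are uniformly bounded and (A2) holds, since a redundant bound on $x_k$ can be added to $Z_k$.

Put $\ell_k=\sum_i\lambda_ih^i_k$ and $\Lambda=8RM/\delta^2+2M/\delta$. For all $w\in(\mathbb R^n)^N$, define the penalized value

$$\tilde V(w,\lambda)=\min_{z_k\in Z_k}\Big\{\sum_{k=0}^N\ell_k(z_k)+\Lambda\sum_{k=0}^{N-1}|x_{k+1}-\hat x_k-w_k|\Big\}.$$

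**Lemma 4.1.** *Assume (A1) and (A2). For $w\in W^N$ and $\lambda\in\Delta$, every $p\in\partial V(w,\lambda)$ satisfies $\max_k|p_k|\le\Lambda$. Moreover, $\tilde V(w,\lambda)=V(w,\lambda)$ and $\emptyset\ne\partial V(w,\lambda)\subset\partial\tilde V(w,\lambda)$.*

*Proof.* By (A2), subgradients exist. Fix one, set $p_{-1}=p_N=0$, and let $z$ be an optimal process. Let $z'$ be feasible for the disturbances $w_k+\delta p_k/|p_k|$, with $0/|0|=0$. Replace only the stage $z_k$ by $z_k'$. The subgradient inequality gives

$$2M\ge\ell_k(z_k')-\ell_k(z_k)\ge\langle p_{k-1},x_k'-x_k\rangle-\langle p_k,\hat x_k'-\hat x_k\rangle.$$

Put $\Phi_k=\langle p_k,\hat x_k'-\hat x_k\rangle$, with $\Phi_{-1}=\Phi_N=0$. By (2) and $|\Phi_k|\le2R|p_k|$,

$$\Phi_{k+1}\ge\Phi_k+\delta|p_k|-2M\ge\Phi_k+\frac{\delta}{2R}|\Phi_k|-2M\qquad(-1\le k<N). \tag{17}$$

Let $\beta=4RM/\delta$. If some $\Phi_k>\beta$, the sequence increases from then on, contrary to $\Phi_N=0$. Assumptions (A1) and (A2) force $\delta\le2R$, so the last expression in (17) is nondecreasing in $\Phi_k$. It fixes $-\beta$, and induction gives $\Phi_k\ge-\beta$. Now (17) yields $\delta|p_k|\le2\beta+2M$, that is, $|p_k|\le\Lambda$.

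Finally, for every $w'$,

$$\tilde V(w',\lambda)=\min_{w''}\Big[V(w'',\lambda)+\Lambda\sum_k|w_k''-w_k'|\Big]\ge V(w,\lambda)+\langle p,w'-w\rangle.$$

Together with $\tilde V\le V$, this proves the remaining assertions. $\square$

A *window* is a set $I=\{a,\dots,b-1\}$ with $1\le a<b\le N-1$. Write $w=(w^-,w_I,w^+)$. For fixed $w_I\in W^I$ and $\lambda$, Lemma 4.1 shows that $(w^-,w^+)\mapsto V(w,\lambda)$ is a kernel from $W^a$ to $W^{N-b}$. Define

$$\Theta_r(w_I)=\sup_{\lambda\in\Delta}d_r\big(V(\cdot,w_I,\cdot,\lambda)\big).$$

By (4), this quantity concerns the whole Pareto front. It also covers all disturbances in $W$ outside the window, however they depend on $w_I$. The main result of the paper is the following.

**Theorem 4.2.** *Let $S\subset\mathbb R^n$ be nonempty and compact, and put $\kappa=\kappa(S)$.*

(i) *Let $S\subset W$, and let the $w_k$, $k\in I$, be independent with a common law $\mu$ of support $S$. For every $\varepsilon>0$ there are $C,c>0$, depending only on $\varepsilon,\mu,s,R,M,\delta$, such that*

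$$\mathbb P\big(\Theta_\kappa(w_I)>\varepsilon\big)\le Ce^{-c|I|}$$

*for every problem satisfying (A1) and (A2), every horizon and every window $I$.*

(ii) *Let $S\subset W$. For every $\varepsilon>0$ there is a single finite word in $S$, depending only on $\varepsilon,S,R,M,\delta$, with the following property. Suppose that a problem with any number of objectives satisfies (A1) and (A2) and has identical stages $a,\dots,b$. Then $\Theta_\kappa(w_I)\le\varepsilon$ whenever $w_I\in W^I$ contains that word as a block.*

(iii) *If $\kappa\ge1$, it cannot be replaced by $\kappa-1$. There are $W\supset S$, constants $R,M,\delta$, and for each $N\ge3$ a problem satisfying (A1) and (A2), with identical stages $1,\dots,N-1$, such that*

$$\Theta_{\kappa-1}(w_I)\ge\frac1{8\kappa}\qquad\text{for }I=\{1,\dots,N-2\}\text{ and all }w_I\in S^I.$$

*Proof.* Define elements of $\mathcal K$ by

$$K_k^\lambda(x,x')=\min_{z_k\in Z_k}\big[\Lambda|x-x_k|+\ell_k(z_k)+\Lambda|x'-\hat x_k|\big],\qquad K^\lambda_{a,b}=K^\lambda_a\tau_{w_a}K^\lambda_{a+1}\cdots\tau_{w_{b-1}}K^\lambda_b.$$

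By (A1) and the triangle inequality, $\tilde V(w,\lambda)=\min_{X\times X}K^\lambda_{0,N}$. The factors to the left and right of $K^\lambda_{a,b}$ give kernels from $W^a$ to $X$ and from $X$ to $W^{N-b}$. Hence, by Lemma 4.1 and (6),

$$\Theta_\kappa(w_I)\le\sup_{\lambda\in\Delta}d_\kappa(K^\lambda_{a,b}). \tag{18}$$

Let $L$ be given by Theorem 3.5 for $\varepsilon/3$.

(i) Since $\|K_k^\lambda-K_k^{\lambda'}\|\le M\sum_i|\lambda_i-\lambda_i'|$, there is a finite set $\Delta_0\subset\Delta$ with the following property. Each $\lambda$ has some $\lambda'\in\Delta_0$ for which all these differences are at most $\varepsilon/(3L+3)$. The set $\Delta_0$ depends only on $\varepsilon,L,M,s$.

Put $\eta=\varepsilon/(3\Lambda L)$. Since $S$ is the compact support of $\mu$,

$$m_0:=\inf_{w\in S}\mu(w+\eta\mathbb B)>0.$$

Choose $\lfloor|I|/L\rfloor$ disjoint blocks $\{k,\dots,k+L-1\}$ in $I$. For each block and each $\lambda'\in\Delta_0$, Theorem 3.5 supplies a word for the tuple $(K_k^{\lambda'},\dots,K_{k+L}^{\lambda'})$. With probability at least $m_0^L$, the disturbances in the block are within $\eta$ of this word, letter by letter.

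If this happens, then $d_\kappa(K^\lambda_{k,k+L})\le\varepsilon$ for every $\lambda$ assigned to $\lambda'$. By (6), also $d_\kappa(K^\lambda_{a,b})\le\varepsilon$. The blocks are independent, so

$$\mathbb P\Big(\sup_{\lambda}d_\kappa(K^\lambda_{a,b})>\varepsilon\Big)\le|\Delta_0|\,(1-m_0^L)^{\lfloor|I|/L\rfloor}. \tag{19}$$

Together with (18), this proves (i).

(ii) Take a finite $\varepsilon/(3L+3)$-net of the whole space $\mathcal K$. For each $K$ in the net, Theorem 3.5 supplies a word for the tuple $(K,\dots,K)$. Concatenate these words. For any weight, the common stage kernel is close to a net element, and the corresponding block has $d_\kappa\le\varepsilon$. Now use (6) and (18).

(iii) Take a $\kappa$-frame on $S$. For $\xi$ in the unit $\ell_1$-ball of $\mathbb R^\kappa$, write $v(w)\xi=\sum_j\xi_jv_j(w)$ and $\xi_0=0$. The set on which $\varphi_i$ agrees with a supporting affine function at $w\in S$ is convex and contains the segments of the frame. So $\xi\mapsto\varphi_i(w+v(w)\xi)$ is affine, and

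$$(\varphi_i-\varphi_0)(w+v(w)\xi)=\xi_i\qquad(0\le i\le\kappa). \tag{20}$$

Let $\beta=\sup_{w\in S}(|w|+\max_j|v_j(w)|)$, $W=\beta\mathbb B$, $\delta=1$ and $R=2\beta+2$. Consider

$$x_{k+1}=u_k+w_k,\qquad x_0=u_0=0,\qquad x_N=0,\qquad|u_k|\le\beta+1,$$

with the redundant constraints $|x_k|\le R$. Let every objective have zero cost at stages $0$ and $N$, and cost

$$h(x,u)=\tfrac12\max_{0\le i\le\kappa}\big[\varphi_i(2x)+\varphi_i(-2u)\big]$$

at the other stages. Then (A1) holds with some $M$ independent of $N$. For (A2), take $u_{N-1}=-w_{N-1}$ and all other controls zero.

Fix $o\in S$ and $w_I\in S^I$, and put $w_0=\frac12(o+v(o)\xi)$ and $w_{N-1}=\frac12(o-v(o)\eta)$. Let $G(\xi,\eta)$ be the optimal value minus $\varphi_0(o)+\sum_{k\in I}\varphi_0(w_k)$. For $k\in I$, convexity gives

$$\tfrac12\big[\varphi_i(-2u_k)+\varphi_i(2x_{k+1})\big]\ge\varphi_i(w_k)=\varphi_0(w_k).$$

Use the same index $i$ at every stage and add. With $b$ the gradient of $\xi\mapsto\varphi_0(o+v(o)\xi)$, we obtain

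$$G(\xi,\eta)\ge\tfrac12\big[\langle b,\xi-\eta\rangle+\xi_i-\eta_i\big]\qquad(0\le i\le\kappa).$$

If $\xi=\eta$, the controls $u_k=-\frac12(w_k-v(w_k)\xi)$, $k\in I$, make all these estimates exact, by (20). Thus

$$G(\xi,\xi)=0,\qquad G(\xi,\eta)+G(\eta,\xi)\ge\tfrac12\max_i|\xi_i-\eta_i|. \tag{21}$$

Suppose that $\|G-\phi\psi\|\le\varepsilon$ for a factorization through a convex subset of $\mathbb R^{\kappa-1}$. For the points $\xi^0=0$ and $\xi^j=\mathbf e_j$, choose $\zeta^j$ with

$$\phi(\xi^j,\zeta^j)+\psi(\zeta^j,\xi^j)\le\varepsilon\qquad(0\le j\le\kappa).$$

By Radon's theorem, two convex combinations of the $\zeta^j$ over disjoint index sets have the same value $\zeta$. Let $\xi,\eta$ be the corresponding combinations of the $\xi^j$. One index set omits $0$, so $\max_i|\xi_i-\eta_i|\ge1/\kappa$. By convexity,

$$(\phi\psi)(\xi,\eta)+(\phi\psi)(\eta,\xi)\le[\phi(\xi,\zeta)+\psi(\zeta,\xi)]+[\phi(\eta,\zeta)+\psi(\zeta,\eta)]\le2\varepsilon.$$

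So (21) gives $1/(2\kappa)\le4\varepsilon$. Since $G$ arises from $V$ by affine substitutions and subtraction of a constant, $\Theta_{\kappa-1}(w_I)\ge d_{\kappa-1}(G)\ge1/(8\kappa)$. $\square$

The quantity $\Theta_0$ has a direct geometric meaning. By (4), the two sets

$$E(w^-,w_I,w^+)+E(\tilde w^-,w_I,\tilde w^+)\quad\text{and}\quad E(\tilde w^-,w_I,w^+)+E(w^-,w_I,\tilde w^+)$$

are at Hausdorff distance at most $4\Theta_0(w_I)$ in the maximum norm. When $\Theta_0$ is small, past and future disturbances thus act almost additively on the Pareto front. By Theorem 4.2, $\Theta_0\to0$ in probability for all choices of $W\supset S$, $R,M,\delta$ and all corresponding problems if and only if $\kappa(S)=0$.

We next turn to the multipliers in (5). Fix stage data for all $k\in\mathbb Z$ satisfying (A1), and i.i.d. disturbances $(w_k)_{k\in\mathbb Z}$ with law $\mu$ and support $S\subset W$. An *$m$-completion* is a problem satisfying (A1) and (A2) on a finite time interval containing $[-m-1,m+1]$, which has the given stages and disturbances for $|k|\le m$. Its other stages, its endpoint constraints and its other disturbances in $W$ are arbitrary, and may depend on the whole sequence $(w_k)$.

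**Corollary 4.3.** *Let $\kappa(S)=0$. Almost surely there is a continuous function $\Psi$ on $\mathbb R^n\times\Delta$, convex in its first variable, such that the following holds for every sequence of $m$-completions, $m\to\infty$.*

(i) *Let $V_m(\xi,\lambda)$ be the optimal value when the disturbance at time $0$ is replaced by $\xi$. Then*

$$V_m(\xi,\lambda)-V_m(\xi',\lambda)\to\Psi(\xi,\lambda)-\Psi(\xi',\lambda)\qquad\text{uniformly on }W\times W\times\Delta.$$

(ii) *Let $\lambda_m\to\lambda$, and let $p^m$ be a subgradient of the value function of the $m$-completion at its disturbance sequence, for the weight $\lambda_m$. Then every cluster point of $p_0^m$ lies in $\partial\Psi(w_0,\lambda)$.*

*If $\mu$ vanishes on every Lipschitz hypersurface, then $\kappa(S)=0$ automatically. In that case, for each fixed $\lambda$, almost surely all these sequences $p_0^m$ converge to the same limit $\nabla\Psi(w_0,\lambda)$.*

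*Proof.* By (6) and (19),

$$\varepsilon_m:=\sup_\lambda\big[d_0(K^\lambda_{-m,0})+d_0(K^\lambda_{1,m})\big]\downarrow0\quad\text{almost surely}.$$

As a function of $\xi\in\mathbb R^n$, the penalized value of an $m$-completion has the form $\phi K^\lambda_{-m,0}\tau_\xi K^\lambda_{1,m}\psi$, where $\phi$ and $\psi$ are kernels from and to a point. Subtract its value at $\xi=0$, and call the result $\Psi_m^{\phi,\psi}(\xi,\lambda)$.

If both window kernels were sums of functions of one variable, this difference would not depend on $\phi,\psi$. Hence any two choices of $(\phi,\psi)$ give functions that differ by at most $4\varepsilon_m$. For $m'>m$, the function $\Psi_{m'}^{0,0}$ corresponds to one such choice.

So $\Psi_m^{0,0}$ converges uniformly on $\mathbb R^n\times\Delta$ to a function $\Psi$, and all other choices have the same limit. Lemma 4.1 gives (i). It also shows that $p_0^m$ is bounded and is a subgradient of the penalized value at $\xi=w_0$. Passing to the limit in the subgradient inequality gives (ii).

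Suppose that $\mu$ vanishes on Lipschitz hypersurfaces. Then $\kappa(S)=0$ by Proposition 2.3(i). The points where a finite convex function on $\mathbb R^n$ is not differentiable are covered by countably many Lipschitz hypersurfaces [23]. Since $\Psi$ is independent of $w_0$, the function $\Psi(\cdot,\lambda)$ is almost surely differentiable at $w_0$. $\square$

The last example shows a Pareto front whose memory survives any number of coin tosses.

**Example 4.4.** Let $n=1$, $s=2$, $N\ge3$ and $W=[-1,1]$. Consider

$$x_{k+1}=u_k+w_k,\qquad x_0=u_0=x_N=0,\qquad|u_k|\le2,\qquad|x_k|\le4.$$

For $1\le k<N$, put $g_k=(|x_k|+|u_k|-1)^+$. Let $f^1$ be the sum of the $g_k$ over odd $k$, and $f^2$ the sum over even $k$. Assumptions (A1) and (A2) hold with $R=4$, $M=5$ and $\delta=1$.

Suppose that $w_k=\pm1$ for $1\le k\le N-2$. Then $|u_k|+|x_{k+1}|\ge1$ for these $k$, and summation gives

$$f^1+f^2\ge(|w_0|+|w_{N-1}|-1)^+.$$

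Conversely, put $t_1=|w_0|$ and $t_N=1-|w_{N-1}|$, and choose any $t_2,\dots,t_{N-1}\in[0,1]$. The controls $u_k=-(1-t_{k+1})w_k$ for $1\le k\le N-2$, together with $u_{N-1}=-w_{N-1}$, give $g_k=(t_k-t_{k+1})^+$. Therefore

$$\mathcal F(w)=\big\{y\in\mathbb R^2_+:\ y_1+y_2=(|w_0|+|w_{N-1}|-1)^+\big\}.$$

Take $w_0=w_{N-1}=\frac12$ and a direction $v$ supported at the first and last times. By (5),

$$D^C\mathcal F(w,0)(v)=\big\{y\in\mathbb R^2_+:\ y_1+y_2=(v_0+v_{N-1})^+\big\}.$$

The two ends remain fully coupled for every horizon and every sequence of signs.

Now let the intermediate disturbances be i.i.d. with any law of infinite support in $[-1,1]$, even a purely atomic one. Then $\kappa(S)=0$ by Proposition 2.3(iii), and Theorem 4.2 shows that $\Theta_0\to0$ in probability as $N\to\infty$.
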